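# Tchebycheffian Splines Are Nearly Optimal Predictors Without Oversampling

Claude

*Autonomous unpublished manuscript*

We compare prediction from $n$ values of a Gaussian process with prediction from $n$ arbitrary linear functionals. The process solves an $m$-th order equation driven by white noise on an interval, and its covariance is assumed totally positive, as in the model of Kimeldorf and Wahba. For every weight measure, spline interpolation at $n$ suitable points has mean square error within a factor $Cm^2\log^7(n+1)$ of the error of the $n$-term Karhunen–Loève expansion, with $C$ absolute. The corresponding factor for general covariances is $n+1$. A factor of order $\log n$ is shown to be unavoidable when $m=2$.

## 1. INTRODUCTION

Let $L$ be an $m$-th order linear differential operator on $[0,1]$ with continuous coefficients and nonvanishing leading coefficient. Give $\mathscr H=W_2^m[0,1]$ the inner product

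$$\langle u,v\rangle=B_0(u,v)+\int_0^1(Lu)(Lv), \tag{1.1}$$

where $B_0$ is a positive definite form in the derivatives of order less than $m$ at $0$. The reproducing kernel $K$ is the covariance of a Gaussian process $Y$ for which $LY$ is white noise. **We assume throughout that $K$ is totally positive**, meaning that $\det[K(x_i,y_j)]\ge0$ for increasing $x_i$ and $y_j$.

The assumption holds for the Tchebycheffian operators and kernels of Kimeldorf and Wahba [8], whatever their weight functions; see [6, Chap. 10]. It also holds for the Matérn kernel of smoothness $m-\frac12$.

The best predictor of $Y$ from finitely many linear functionals is a generalized spline [8]. The formula for it does not say which functionals should be observed. In particular, how much is lost by observing only values of $Y$?

Let $V_T(x)$ be the prediction variance at $x$ given the values on a finite set $T$, called a *design*. For a finite positive measure $\mu$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L_2(\mu)$, and put

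$$e_n(\mu)=\inf_{|T|=n}\int V_T\,d\mu,\qquad \tau_n(\mu)=\sum_{j>n}\lambda_j .$$

The number $\tau_n$ is the least integrated variance obtainable from any $n$ continuous linear functionals, so $e_n\ge\tau_n$ (Micchelli and Wahba [13]). We shall prove that for all $n\ge1$ and all $\mu$,

$$e_n(\mu)\le\Gamma\,\tau_n(\mu),\qquad \Gamma=Cm\,\big(m+\log(n+1)\big)\log^6(n+1). \tag{1.2}$$

Here and below, $C$ and $c$ denote positive absolute constants.

For arbitrary covariances, volume sampling gives $e_n\le(n+1)\tau_n$, and this is best possible [2]; see [1] for continuous domains. Constant factors become available if one takes a multiple of $n$ points. This is shown in [5], and in the worst case setting in [3]; a survey is [9]. Such results do not give (1.2), since $\tau_{n-1}/\tau_n$ may be arbitrarily large. The asymptotic theory [14] concerns a fixed kernel and weight.

For totally positive kernels, Melkman and Micchelli [12] found $n$ points that are exactly optimal for the worst case $L_2$ error. Their construction is our starting point, although their points can lose the full factor $n+1$ in mean square (Example 2.1). I know of no earlier bound better than order $n$ that uses exactly $n$ points and is uniform in $L$ and $\mu$.

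Section 2 collects the properties of the kernel. Sections 3 and 4 prepare an eigenfunction whose zeros will serve as a design. Section 5 shows how to remove one point from a design at small cost. Section 6 proves (1.2). It also shows that any $n$ functionals can be replaced by a random $n$-point design, with the factor $\Gamma$ and an arbitrarily small additive error, simultaneously at every point of the interval.

Section 7 shows that $e_n/\tau_n$ can be as large as $c\log n$ when $m=2$. Thus the theorem of Melkman and Micchelli has no mean square analogue, even up to a constant. The best power of the logarithm is not determined here. Kernels of infinite order, such as $e^{-(x-y)^2}$, are not covered.

## 2. THE KERNEL STRUCTURE

Write $k_x=K(\cdot,x)$, and let $P_T$ be the projection onto the span of the $k_t$, $t\in T$. The error covariance is

$$C_T(x,y)=\langle(1-P_T)k_x,k_y\rangle,\qquad V_T(x)=C_T(x,x).$$

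For a measure $\nu$, let $\|C_T\|_\nu$ and $\operatorname{tr}_\nu C_T=\int V_T\,d\nu$ be its norm and trace on $L_2(\nu)$. The numbers $\lambda_j(\nu)$ are also the eigenvalues of $\mathscr K_\nu=\int k_x\otimes k_x\,d\nu$ on $\mathscr H$. Those of $C_T$ are the eigenvalues of the compression of $\mathscr K_\nu$ to the functions vanishing on $T$.

**LEMMA 2.1.** *Let $\sigma_T(x)=(-1)^{\#\{t\in T:\,t<x\}}$. Then $\sigma_T(x)\sigma_T(y)C_T(x,y)$ is totally positive off $T$. In particular, the correlation $\rho_T(x,y)=|C_T(x,y)|/\sqrt{V_T(x)V_T(y)}$ satisfies*

$$\rho_T(x,z)\le\rho_T(x,y)\rho_T(y,z),\qquad x<y<z. \tag{2.1}$$

*Proof.* By Sylvester's identity, a minor of $C_T$ is a minor of $K$ bordered by $T$, divided by $\det K(T,T)$. Sorting rows and columns produces the stated signs. The minor with rows $x,y$ and columns $y,z$ gives (2.1). ∎

For $0<z<1$, let $\mathscr E_z$ be spanned by the representers of $u(z),\dots,u^{(m-1)}(z)$. We call it the *wall* at $z$. A *section* of $\mathscr H$ is the space of functions vanishing outside a relatively open subinterval of $[0,1]$. We use two facts.

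(a) The span of the $k_t$ at $m$ distinct points tending to $z$ converges to $\mathscr E_z$. Indeed, divided differences of order less than $m$ converge in the norm of the dual of $W_2^m$.

(b) The orthogonal complement of finitely many walls is the orthogonal sum of the sections between them. This follows from the local form of (1.1).

The kernel of a section is continuous and strictly positive definite on its interval. By (a) and Lemma 2.1 it is totally positive. Everything through Section 5 therefore applies to the kernel of any section, with all points taken in its interval.

A finitely supported measure is *regular* if $K(x,x')>0$ for consecutive atoms $x,x'$. Any finitely supported measure can be made regular by adding arbitrarily light atoms. We write $\nu_x$ for the mass at $x$. The following is the construction of [12].

**LEMMA 2.2.** *Let $\nu$ be regular with more than $n$ atoms, and let $u$ be an eigenfunction of $\mathscr K_\nu$ for $\lambda=\lambda_{n+1}(\nu)$. There is a set $T$ of $n$ zeros of $u$ such that $\sigma_Tu$ has one strict sign on the atoms outside $T$. Moreover,*

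$$\|C_T\|_\nu=\lambda,\qquad \operatorname{tr}_\nu C_T\le\sum_j\min(\lambda_j,\lambda).$$

*Proof.* The matrix of $K$ on the atoms is oscillatory. By the Gantmacher–Krein theorem [4], the values of $u$ on the atoms have exactly $n$ sign changes, whatever signs are assigned to zero values. Choose a zero of $u$ at each change.

Since $P_Tu=0$, we have $\sum_yC_T(x,y)\nu_yu(y)=\lambda u(x)$. By Lemma 2.1, $|u|$ is then a positive eigenvector of $|C_T|$ on the atoms outside $T$. Hence $\lambda$ is the norm. The trace bound follows because compression does not increase eigenvalues. ∎

**EXAMPLE 2.1.** Lemma 2.2 gives $e_n\le n\lambda_{n+1}+\tau_n\le(n+1)\tau_n$. Suppose $m=1$ and $\nu$ has $n+1$ atoms. Then the points of $T$ separate the atoms, and $C_T$ is diagonal on them. Its trace is exactly $(n+1)\lambda_{n+1}=(n+1)\tau_n$.

## 3. CUTTING AN EIGENFUNCTION

For $A\subset[0,1]$, let $\langle u,v\rangle_A$ be the part of (1.1) carried by $A$, with $B_0$ assigned to the point $0$. Put

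$$[u]_A^2=\langle u,u\rangle_A+\sum_{x\in A}\nu_xu(x)^2 .$$

The subscripts $<z$ and $>z$ denote the intervals to the left and right of $z$. The *trace on $A$* is $\sum_{x\in A}\nu_xV_T(x)$.

The next lemma says that an eigenfunction can be cut off cheaply on any interval carrying a large trace.

**LEMMA 3.1.** *In Lemma 2.2 suppose that $\lambda=1$, $\|u\|\le2$ and $\operatorname{tr}_\nu C_T\le\Theta$. Let $0<\varepsilon<\frac12$. Let $Z=(z_-,z_+)$ have endpoints that are interior points and not atoms. Suppose the trace on $Z$ is at least*

$$A_0=C\big(m+\log(\Theta/\varepsilon)\big).$$

*Then there is $f\in\mathscr H$ such that*

$$[f-u]_{<z_-}+[f]_{>z_+}\le\varepsilon,\qquad [f]_Z\le[u]_Z+\varepsilon . \tag{3.1}$$

*Furthermore,*

$$\langle u,u\rangle_{<z_-}\le\sum_{x<z_+}\nu_xu(x)^2+\varepsilon. \tag{3.2}$$

*The same statements hold with left and right interchanged.*

*Proof.* We first relate trace to correlation. Divide a string of atoms outside $T$, from left to right, into maximal groups whose first and last atoms have correlation at least $\frac12$. By (2.1), all correlations within a group are at least $\frac12$. Since $|C_T|$ has norm $1$, each group has trace at most $2$. The first atoms of successive groups have correlation less than $\frac12$. Consequently

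$$\rho_T(x,w)\le2^{1-t/2}\quad\text{if the trace on }(x,w)\text{ is at least }t. \tag{3.3}$$

By shrinking $Z$ slightly we may suppose $z_\pm\notin T$. Each atom has trace at most $1$, so there is a non-atom $y$ dividing $Z$ into two parts of trace at least $A_0/2-1$. Set

$$f=\sum_{x<y}\nu_xu(x)(1-P_T)k_x,\qquad g=u-f.$$

Then $g$ is the corresponding sum over $x>y$. By Lemma 2.1, neither $f$ nor $g$ has sign opposite to $u$ at any atom. Hence

$$|f|,|g|\le|u|\ \text{on the atoms},\qquad \langle f,g\rangle\ge0,\qquad \|f\|^2\le\langle f,u\rangle=\sum_{x<y}\nu_xu(x)^2. \tag{3.4}$$

Let $\beta(x)$ be the fraction of $V_T(x)$ removed by also observing the wall at $z_+$. The covariance removed has rank at most $m$ and norm at most $1$, so $\sum\nu_xV_T(x)\beta(x)\le m$. Take a final part of $Z$ with trace between $4m$ and $4m+1$. It contains an atom $w\notin T$ with $\beta(w)\le\frac14$.

Approximate the wall by $m$ points and add them to $T$ one at a time. Call the resulting designs $T_j$ and the fractions removed $\beta_j$. We may suppose $\beta_j(w)\le\frac12$. For $x<y$, $x\notin T$, inequality (2.1) for $T_j$ gives

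$$\beta_{j+1}(x)-\beta_j(x)\le\frac{C_{T_j}(x,w)^2}{V_{T_j}(w)V_T(x)}\le2\Big(\rho_T(x,w)+\sqrt{\beta_j(x)/2}\Big)^2 .$$

The second step uses the Cauchy–Schwarz inequality for $C_T-C_{T_j}$. Thus $\beta_{j+1}\le3\beta_j+4\rho_T^2$, and in the limit $\beta(x)\le2\cdot3^m\rho_T(x,w)^2$.

Let $f_1$ be the projection of $f$ onto the span of the wall and the $k_t$, $t\in T$. By (b), $f-f_1$ vanishes to the right of $z_+$. Also

$$\|f_1\|\le\sum_{x<y}\nu_x|u(x)|\sqrt{\beta(x)V_T(x)}\le2\sqrt{\Theta\max_{x<y}\beta(x)} .$$

By (3.3) this is at most $c\varepsilon^2$ if the constant in $A_0$ is large. Since $f_1$ vanishes on $T$, its $L_2(\nu)$ norm is at most $\|f_1\|$. The same argument applies to $g$ at $z_-$. This proves the first part of (3.1), and (3.2) now follows from (3.4).

Finally, $\|f\|^2+\|g\|^2\le\|u\|^2$. Subtract the contribution of $f$ to the left of $Z$ and that of $g$ to the right. These agree with the contributions of $u$ to within $\varepsilon^2$ in all. Hence $\langle f,f\rangle_Z\le\langle u,u\rangle_Z+\varepsilon^2$, which with (3.4) completes (3.1). ∎

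## 4. AN ISOLATED EIGENVALUE

The two lemmas of this section do not use total positivity. For a finitely supported $\nu$, write $\mathbf K=[\sqrt{\nu_x}\,K(x,y)\sqrt{\nu_y}]$. We set $\lambda_0=\infty$.

**LEMMA 4.1.** *Suppose $\nu$ has at least $n+2$ atoms and $\lambda_{n+2}\le e^{-\delta}\lambda_{n+1}$, where $0<\delta\le1$. There is a function $\psi$ with $|\psi|\le\delta/4$ such that*

$$\lambda_n(e^\psi\nu)\ge e^\gamma\lambda_{n+1}(e^\psi\nu),\qquad \gamma=c\delta/\log(n+2).$$

*Proof.* Put $\varepsilon=10\gamma$ and $p=1/(4\varepsilon)$, and consider

$$\Psi=\log\sum_{j\le n+1}(\lambda_{n+1}/\lambda_j)^p\in[0,\log(n+1)].$$

Suppose that $\lambda_n<e^\gamma\lambda_{n+1}$ and $\lambda_{n+2}\le e^{-\delta/2}\lambda_{n+1}$. We shall find $\psi$ with $|\psi|\le\varepsilon$ that lowers $\Psi$ by $1/20$. Such a step can be made at most $20\log(n+1)$ times. For small $c$ the accumulated exponent is then at most $\delta/4$ in absolute value, so the second supposition persists. This will prove the lemma.

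Let $\phi_j$ be orthonormal eigenvectors of $\mathbf K$, and let $\pi$ be the probability vector proportional to $\sum_{j\le n+1}\lambda_j^{-p}\phi_j^2$. We have

$$\|\phi_n^2-\phi_{n+1}^2\|_1+\|2\phi_n\phi_{n+1}\|_1\ge2 .$$

Hence one of the four vectors $v=\phi_n,\ \phi_{n+1},\ (\phi_n\pm\phi_{n+1})/\sqrt2$ satisfies $\|v^2-\pi\|_1\ge\frac12$. Take $\psi=-\varepsilon\operatorname{sgn}(v^2-\pi)$, and denote the new eigenvalues by $\lambda_j'$.

Let $U=(\phi_1,\dots,\phi_{n+1})$ and $M=\sum_{j\le n+1}\lambda_j^{-1}\phi_j\phi_j^{\mathsf T}$. Compress $\mathbf K^{1/2}e^\psi\mathbf K^{1/2}$ to the range of $U$, and use $(U^{\mathsf T}e^\psi U)^{-1}\le U^{\mathsf T}e^{-\psi}U$. This gives

$$\sum_{j\le n+1}\lambda_j'^{\,-p}\le\operatorname{tr}(e^{-\psi/2}Me^{-\psi/2})^p\le\operatorname{tr}(e^{-p\psi}M^p)\le e^{-p\sum\psi\pi+p^2\varepsilon^2/2}\sum_{j\le n+1}\lambda_j^{-p}.$$

The middle step is the Lieb–Thirring trace inequality [11], and the last is Hoeffding's lemma.

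Next let $y=\alpha v+y_0$, with $y_0$ in the span of the $\phi_j$, $j\ge n+2$. Then

$$y^{\mathsf T}\mathbf K^{-1}y\ge\lambda_n^{-1}\big(\alpha^2+(1+\delta/2)|y_0|^2\big),$$

$$y^{\mathsf T}e^\psi y\le\alpha^2\Big(1+\sum\psi v^2+C\varepsilon^2/\delta\Big)+(1+2\varepsilon+\delta/8)|y_0|^2 .$$

These $y$ form a subspace of codimension $n$, so $\lambda'_{n+1}\le\lambda_n(1+\sum\psi v^2+C\varepsilon^2/\delta)$. The change in $\Psi$ is therefore at most

$$\tfrac1{40}-\tfrac18+\tfrac1{32}+C\varepsilon/\delta\le-\tfrac1{20}.\qquad∎$$

**LEMMA 4.2.** *Let $x$ be an atom of $\nu$, and let $u_0$ be a unit eigenfunction for a simple eigenvalue $\lambda=\lambda_{n+1}(\nu)$. Suppose that no other eigenvalue of $\mathscr K_\nu$, and no eigenvalue of its compression to $k_x^\perp$, is at distance less than $\Delta\le1$ from $\lambda$. For $0<\eta\le c\Delta$, one can add mass at $x$ so that $\lambda_{n+1}$ becomes $\lambda+\eta$. The new measure $\nu'$ and unit eigenfunction $u$ satisfy, with $\alpha=\langle u,u_0\rangle$,*

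$$\nu'_xu(x)^2\ge\eta/2,\qquad \alpha^2\ge\tfrac12,\qquad \int(u-\alpha u_0)^2d\nu\le C(1+\lambda)\eta/\Delta .$$

*Proof.* Work in the span of the $k_y$ at the atoms, and let $g(z)=\langle k_x,(z-\mathscr K_\nu)^{-1}k_x\rangle$. Up to a positive factor, $g$ is the characteristic polynomial of the compression divided by that of $\mathscr K_\nu$. Their roots interlace. Hence $h(z)=(z-\lambda)g(z)$ is positive and satisfies $|h'/h|\le C/\Delta$ for $|z-\lambda|\le\Delta/2$.

Add the mass $1/g(z)$, where $z=\lambda+\eta$. Then $z$ is an eigenvalue, with eigenfunction proportional to $(z-\mathscr K_\nu)^{-1}k_x$. By interlacing it has index $n+1$. We find

$$\frac{u(x)^2}{g(z)}=\frac{g(z)}{|g'(z)|}=\eta\big(1+O(\eta/\Delta)\big),\qquad \alpha^2=\frac{h(\lambda)}{\eta^2|g'(z)|}=1+O(\eta/\Delta).$$

Finally, $\int(u-\alpha u_0)^2d\nu=\int u^2d\nu-\alpha^2\lambda\le\eta+(1-\alpha^2)\lambda$. ∎

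## 5. THE REMOVAL OF ONE POINT

We now pass from $n+1$ points to $n$ points, allowing the remaining points to move. The new design is chosen from the zero sets of a one-parameter family of eigenfunctions. If two of these designs have large trace on the same short interval, Lemma 3.1 will force their parameters to be close. It follows that some member of the family has few such intervals.

**THEOREM 5.1.** *Let $K$ be the kernel of a section, let $\mu$ be finitely supported, and let $X$ be a design of $n+1$ points, $n\ge0$. Suppose that $\Lambda>0$ and*

$$\|C_X\|_\mu\le\Lambda,\qquad\lambda_{n+1}(\mu)\le\Lambda,\qquad\operatorname{tr}_\mu C_X\le\Theta\Lambda .$$

*For $0<\delta\le1$ put $\ell=\log\big((n+2)(\Theta+2)/\delta\big)$. There is a design $T$ of $n$ points such that*

$$\|C_T\|_\mu\le e^{4\delta}\Lambda,\qquad \operatorname{tr}_\mu C_T\le\operatorname{tr}_\mu C_X+C\delta^{-1}(m+\ell)\ell^5\Lambda .$$

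*Proof.* We may take $\Lambda=1$.

*Step 1: the measure.* Add light atoms to $\mu$ so that it is regular, has at least $n+2$ atoms, and has an atom at each point of $X$. Keep $\|C_X\|$ and $\lambda_{n+1}$ below $e^\delta$, and the trace of $C_X$ below $\Theta+1$. The set of atoms is now fixed. Fix also one *cut point* between each two consecutive atoms.

Mass added on $X$ does not affect the norm or trace of $C_X$, and always $\lambda_{n+2}\le\|C_X\|$. Add equal masses on $X$ until $\lambda_{n+1}=e^{2\delta}$. Apply Lemma 4.1 and multiply the measure by $e^{\delta/4}$. We obtain a measure dominating $\mu$ for which

$$\|C_X\|\le e^{3\delta/2},\qquad e^{2\delta}\le\lambda_{n+1}\le e^{5\delta/2},\qquad\lambda_n\ge e^\gamma\lambda_{n+1}.$$

Let $\Delta=\gamma/(8(n+2))$, and let $B$ be large. To *pin* a point of $X$ is to add mass $B$ there. Pin points successively, as long as some unpinned point can be pinned with an increase of at most $\Delta$ in $\lambda_{n+1}$. For large $B$ the set $I$ of points left unpinned is nonempty. Let $a=\min I$ and $b=\max I$.

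For $x\in I$, the $n$-th eigenvalue of the compression to $k_x^\perp$ exceeds $\lambda_{n+1}+\Delta$, because it bounds the value of $\lambda_{n+1}$ after pinning $x$. The next eigenvalue of the compression is at most $\|C_X\|$. We may therefore apply Lemma 4.2 at $a$ with $\eta_1=c\Delta$. If $b\ne a$, apply it again at $b$, with $\Delta/2$ in place of $\Delta$ and $\eta_2=c\eta_1\Delta$. By the last two estimates of that lemma, the second application preserves a fixed fraction of $\nu_au(a)^2$.

The total increase in $\lambda_{n+1}$ is at most $\gamma/8$. Divide the measure by its eigenvalue $\lambda_{n+1}$ and call the result $\nu$. Then

$$\nu\ge e^{-3\delta}\mu,\qquad \lambda_{n+1}(\nu)=1,\qquad \lambda_n(\nu)\ge e^{\gamma/2},\qquad\lambda_{n+2}(\nu)\le e^{-\gamma/2}.$$

The unit eigenvector $v$ of $\mathbf K$ for the eigenvalue $1$ satisfies $v_a^2,\ v_b^2\ge c\Delta^2\ge e^{-C\ell}$.

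*Step 2: the family.* Let $o$ be a median atom of the probability vector $v^2$, and put $\psi(x)=\operatorname{sgn}(o-x)$. Then $|\sum\psi v^2|\le\frac12$. Let $\gamma_0=c\gamma$.

The eigenvalue $0$ of $\mathbf K^{-1}-1$ is at distance at least $\gamma/4$ from the others. By analytic perturbation theory [7], the matrix $\mathbf K^{-1}-1-\gamma_0s\psi$ has an eigenvalue $E(s)$ and eigenvector $v(s)$, holomorphic for $|s|\le8$, with

$$v(0)=v,\qquad |v(s)-v|\le\tfrac1{20},\qquad |E(s)|\le C\gamma_0 .$$

Let $u_s$ be the interpolant of least norm with $\sqrt{\nu_x}\,u_s(x)=v_x(s)$, and put $\nu^s=(1+\gamma_0s\psi+E(s))\nu$. Then

$$\langle u_s,f\rangle=\sum_x\nu^s_xu_s(x)f(x)\qquad\text{for all }f. \tag{5.1}$$

The function $s\mapsto u_s$ is holomorphic and bounded by $C$ in the norm $[\cdot]$. From now on this norm is formed with $\nu$.

For $0\le s\le1$, the ratio $\nu^s/\nu$ is $1+O(\gamma_0)$. Thus $u_s$ belongs to the eigenvalue $\lambda_{n+1}(\nu^s)=1$. Let $T_s$ be the design of Lemma 2.2. It satisfies

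$$\|C_{T_s}\|_\mu\le e^{4\delta},\qquad \operatorname{tr}_{\nu^s}C_{T_s}\le n+1+\operatorname{tr}_{\nu^s}C_X\le e^{C\ell}.$$

Since $E'(s)=-\gamma_0\sum\psi v(s)^2/|v(s)|^2$ has absolute value at most $\frac34\gamma_0$, we have

$$\nu^s_x-\nu^{s'}_x=\kappa\nu_x\quad(x<o),\qquad|\kappa|\ge\tfrac14\gamma_0|s-s'|, \tag{5.2}$$

with $\kappa$ independent of $x$. The same holds for $x>o$, with another $\kappa$.

We use Cartan's estimate [10, Chap. I] in the following form. If $\phi$ is holomorphic with $|\phi|\le2$ on $|s|\le8$, and $|\phi(0)|\ge\eta$ with $\eta\le1$, then $|\phi|\ge(\eta/2)^C$ on $[0,1]$ outside a set of measure $\frac14$. Hence there is a set $G\subset[0,1]$ of measure at least $\frac12$ on which

$$v_a(s)^2,\ v_b(s)^2\ge\theta=e^{-C\ell}. \tag{5.3}$$

*Step 3: a short interval seldom has large trace.* We treat intervals in $(a,o)$. Those in $(o,b)$ are treated symmetrically.

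Choose $\varepsilon=\theta e^{-C\ell}$ with $C$ large. The Taylor polynomial $p_s$ of $u_s$ of some degree $d\le C\ell$ satisfies $[u_s-p_s]\le\varepsilon$ on $[0,1]$. For a cut point $z$, let $M_z$ be the Gram matrix of its $d+1$ coefficients in the form $[\cdot]^2_{<z}$. Put

$$h(z)=\log\det(M_z+\varepsilon^2).$$

This function is nondecreasing, with total increase at most $C\ell^2$.

Let $Z=(z_-,z_+)\subset(a,o)$ have cut points as endpoints. Its *length* will mean $h(z_+)-h(z_-)$. Call $Z$ *thick for $s$* if its trace, for $\nu^s$ and $T_s$, is at least the number $A_0\le C(m+\ell)$ of Lemma 3.1. Let $t_0$ be a small absolute constant. We claim the following.

> If $Z$ has length at most $2t$, where $t_0/(2n+2)\le t\le t_0$, then the $s\in G$ for which $Z$ is thick lie in a set of measure at most $C\ell t/\gamma_0$.

The bound on the length gives $M_{z_+}-M_{z_-}\le(e^{2t}-1)(M_{z_-}+\varepsilon^2)$. Since $a<z_-$, inequality (5.3) allows all terms in $\varepsilon$ to be absorbed. Thus

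$$[u_s]_Z^2\le Ct\,[u_s]^2_{<z_-},\qquad s\in G .$$

Put $F_s=\sum_{x<z_-}v_x(s)^2\ge\theta$. If $Z$ is thick for $s$, then (3.2) gives $[u_s]^2_{<z_-}\le CF_s+C[u_s]_Z^2$. For small $t_0$ we conclude that

$$[u_s]_Z^2\le CtF_s .$$

Suppose $Z$ is thick for both $s$ and $s'$ in $G$. Let $f$ be the function obtained from $u_s$ by Lemma 3.1, and insert it in (5.1) for $s'$. By (3.1),

$$\Big|\sum_{x<z_-}\nu_x^{s'}u_s(x)u_{s'}(x)-\langle u_s,u_{s'}\rangle_{<z_-}\Big|\le C[u_s]_Z[u_{s'}]_Z+C\varepsilon .$$

Interchange $s$ and $s'$ and subtract. The inner products cancel, and (5.2) yields

$$\gamma_0|s-s'|\,\Big|\sum_{x<z_-}v_x(s)v_x(s')\Big|\le Ct\sqrt{F_sF_{s'}}. \tag{5.4}$$

The vector $(\sqrt{\nu_x}\,p_s(x))_{x<z_-}$ is a polynomial of degree at most $d$ in $s$. Almost every hyperplane through the origin meets it at most $d$ times. By Crofton's formula, its direction traces a spherical curve of length at most $\pi d$. So $[0,1]$ can be divided into $C\ell$ intervals, on each of which any two directions make an angle of at most $\pi/3$.

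For $s,s'\in G$ in one such interval, the sum in (5.4) is at least $\frac14\sqrt{F_sF_{s'}}$. Hence $|s-s'|\le Ct/\gamma_0$, and the claim follows.

*Step 4: covering $I$.* For each $s$, cover $I\cap(a,o)$ by disjoint intervals with cut points as endpoints, as follows. Start just before the first uncovered point of $I$. Take successive atoms until the interval is thick or the next atom is $o$, and repeat. Each interval has trace at most $A_0+1$, and all but the last are thick.

At most $C\ell^2$ of these intervals have length greater than $t_0$. To count the others, let $t$ run through the values $2^{-i}t_0$, ending with the first value $t_*\le t_0/(n+1)$. For each integer $j$, let $Z_{t,j}$ be the largest interval in $(a,o)$ whose endpoints are cut points with $h$-values in $[jt,(j+2)t]$.

A thick interval of length in $(t/2,t]$ lies in some $Z_{t,j}$, which is then thick. Each $Z_{t,j}$ contains at most four of them. There are at most $C\ell^2/t$ relevant values of $j$. By the claim, the number of these intervals is bounded on $G$ by a function with integral at most $C\ell^3/\gamma_0$.

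A thick interval of length at most $t_*$ contains a point of $I$, and lies in one of at most three intervals $Z_{t_*,j}$ containing that point. These contribute at most $C(n+1)\ell t_*/\gamma_0$ to the integral.

There are at most $C\ell$ values of $t$, and $\gamma_0\ge c\delta/\ell$. Treat $(o,b)$ in the same way, and cover each of the atoms $a,o,b$ by its own interval. We obtain an $s\in G$ for which $I$ is covered by

$$q\le C\ell^5/\delta$$

intervals, each of trace at most $A_0+1$. Let $T=T_s$.

*Step 5: comparison with $X$.* The $q$ intervals contribute at most $Cq(A_0+1)$ to $\operatorname{tr}_\mu C_T$. Let $\mathscr E$ be the span of the walls at those of their endpoints that are cut points. Observing $\mathscr E$ in addition to $T$ lowers the trace by at most $2mq\|C_T\|_\mu$.

Let $x$ be an atom outside the intervals. By (b), once $\mathscr E$ is observed, the points of $I$ are of no use in predicting at $x$. Therefore

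$$k_x=r+e+\sum_{y\in X\setminus I}\alpha_yk_y,\qquad e\in\mathscr E,\quad\|r\|^2\le V_X(x).$$

The $\alpha_y$ are bounded independently of $B$, since there are only finitely many choices of $x$, $I$ and $\mathscr E$. At a pinned point, $V_T(y)\le1/\nu^s_y\le C/B$. So the variance at $x$ given $T$ and $\mathscr E$ is at most $V_X(x)+o(1)$ as $B\to\infty$. Altogether,

$$\operatorname{tr}_\mu C_T\le\operatorname{tr}_\mu C_X+Cq(m+\ell)+o(1),$$

and it remains to take $B$ large. ∎

## 6. SPLINES AND GENERAL LINEAR DATA

Repeated use of Theorem 5.1 would multiply the norm by $e^{4\delta}$ at every step. To avoid this, we insert walls and remove points from many sections at once.

**THEOREM 6.1.** *Let the kernel of (1.1) be totally positive. For every $n\ge1$ and every finite positive measure $\mu$ on $[0,1]$,*

$$e_n(\mu)\le\Gamma\tau_n(\mu),\qquad\Gamma=Cm\,\big(m+\log(n+1)\big)\log^6(n+1),$$

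*where $C$ is independent of $m$, $L$, $B_0$, $\mu$ and $n$.*

*Proof.* Both $e_n$ and $\tau_n$ are infima of integrals of the functions $x\mapsto\operatorname{dist}^2(k_x,U)$ over certain subspaces $U$. These functions are uniformly bounded and equicontinuous, so both quantities are weakly continuous in $\mu$. We may thus suppose that $\mu$ is regular with more than $2n$ atoms.

By Example 2.1 we may also suppose that $\Gamma\le n+1$, and in particular $m\le n+1$. Write $\tau=\tau_n(\mu)$, and note that $\lambda_{n+r}\le\tau/r$.

We construct, for a decreasing sequence of integers $r$, designs $X$ with

$$|X|=n+r,\qquad\|C_X\|_\mu\le4\tau/r . \tag{6.1}$$

Their traces will stay below $\Gamma\tau\le(n+1)\tau$. Hence $\ell\le C\log(n+1)$ in every application of Theorem 5.1. Put $P=(m+\log(n+1))\log^5(n+1)$.

For $r=n$, Lemma 2.2 gives (6.1) with trace at most $n\lambda_{2n+1}+\tau\le2\tau$.

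Suppose (6.1) holds with $r\ge8m$, and let $\Lambda=4\tau/r$. Choose one cut point between each two consecutive points of $X\cup\operatorname{supp}\mu$. Define the *surplus* of a section to be the number of points of $X$ in it, minus the number of eigenvalues of its kernel that exceed $\Lambda$.

Fewer than $n+r/4$ eigenvalues of $K$ exceed $\Lambda$, and compression does not increase eigenvalues. By (b), the surpluses in any partition into sections therefore total at least $3r/4$. When the right endpoint of a section advances to the next cut point, its surplus increases by at most one.

Proceeding from the left, we can thus mark off consecutive sections of surplus exactly $2m$, leaving a remainder of surplus less than $2m$. Their number $q'$ satisfies $2m(q'+1)>3r/4$, whence $q'm\ge r/4$. Keep the first $q=\lceil r/(4m)\rceil$ of them, and insert the at most $q$ walls that bound them. This increases neither the norm nor the trace.

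In each of these sections apply Theorem 5.1 successively $2m$ times, with $\delta=1/(40m)$. The surplus supplies its eigenvalue hypothesis at every step. The error covariance is the direct sum over the sections. Its norm is therefore at most $e^{1/5}\Lambda$, and its trace has increased by at most

$$2mq\cdot CmP\Lambda\le CmP\tau .$$

By (a), we can replace each wall by $m$ nearby points with arbitrarily small further loss. The number of points has decreased by at least $qm\ge r/4$. After adding arbitrary points if necessary, we have (6.1) with $r$ replaced by $\lfloor3r/4\rfloor$. There are at most $C\log(n+1)$ such rounds.

If $r<8m$, apply Theorem 5.1 once, with $\Lambda=4\tau/r$ and $\delta=1/(4r)$. The trace increases by at most $CP\tau$. For $r>1$, the inequality $e^{1/r}\le r/(r-1)$ gives (6.1) for $r-1$. We reach $n$ points after fewer than $8m$ such steps.

The final trace is at most $CmP\log(n+1)\,\tau$. ∎

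The arbitrariness of $\mu$ gives a statement in which no measure appears.

**THEOREM 6.2.** *Let the kernel of (1.1) be totally positive. Let $N_1,\dots,N_n$ be continuous linear functionals on $\mathscr H$, and let $R(x)$ be the variance of $Y(x)$ given $N_1Y,\dots,N_nY$. For every $\varepsilon>0$ there is a finitely supported probability distribution on $n$-point designs such that*

$$E\,V_T(x)\le\Gamma R(x)+\varepsilon\qquad\text{for all }x\in[0,1].$$

*Proof.* Consider the continuous functions that dominate some convex combination of the $V_T$, $|T|=n$. If the theorem fails, $\Gamma R$ lies outside the closure of this convex set. A separating functional must be a positive measure $\mu$, and then $e_n(\mu)>\Gamma\int R\,d\mu$.

By Ky Fan's principle, $\int R\,d\mu\ge\tau_n(\mu)$. This contradicts Theorem 6.1. ∎

**EXAMPLE 6.1.** The $N_i$ may be any mixture of Hermite–Birkhoff data of order less than $m$, local averages and Fourier coefficients. Theorem 6.2 replaces them by the same number of ordinary interpolation conditions.

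**EXAMPLE 6.2.** Let $\mu$ be counting measure on $y_1,\dots,y_M$. Then $\operatorname{tr}_\mu C_T$ is the trace norm error of the Nyström approximation to $[K(y_i,y_j)]$ with landmarks $T$. If the landmarks may lie anywhere in $[0,1]$, the infimal error is within the factor $\Gamma$ of that of the best matrix of rank $n$, whatever $M$ is.

## 7. THE LOGARITHM CANNOT BE REMOVED

In the following example, the location of each point forces a one-sided dependence on the noise. The logarithm then arises much as it does for the triangular truncation of matrices.

**THEOREM 7.1.** *For every $n\ge3$ there are a Tchebycheffian operator of order $2$ with smooth positive weights and a finitely supported $\mu$ such that the kernel of [8] satisfies*

$$e_n(\mu)\ge\tfrac1{60}(\log n)\,\tau_n(\mu)>0 .$$

*Proof.* Let $N=n-1$. We work on $[-3,N]$ with the penalty $\int(u'')^2/w$, where $w$ is smooth and positive. A change of variable with $dt$ proportional to $w\,dy$ turns this into a constant multiple of $\int_0^1(Lu)^2$, with $L=D(1/a_1)D$. Rescaling the kernel does not affect $e_n/\tau_n$, and the form $B_0$ will play no part.

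Let $b\ge0$ be a smooth even function with integral $1$, supported in $(-h,h)$, where $h<\frac14$. Put

$$\varphi_p(y)=\int(y-r)_+\,b(r-p)\,dr .$$

Call the $n$ points $-2,-1,1,2,\dots,N-1$ *heavy* and the $N$ points $i-\frac12$, $1\le i\le N$, *light*. Define

$$w=1+\Omega\sum_{p\ \rm heavy}b(\cdot-p)+\sum_{p\ \rm light}b(\cdot-p).$$

We shall choose $\Omega$ large in terms of $N$, and then $h$ small. Let $\mu$ have unit masses at $0$, at $N$, and at the light points. It has $n+1$ atoms.

For integers $0\le j<k\le N$, set

$$\alpha_{jk}(f)=-f(j)+2\sum_{l=j+1}^k(-1)^{l-j-1}f(l-\tfrac12)+(-1)^{k-j}f(k).$$

This functional annihilates broken lines with integer knots. It takes the value $\pm\frac12$ on $(y-i+\frac12)_+$ when $j<i\le k$.

The Peano kernel of $\alpha_{0N}$ is bounded by $\frac12$, has Lipschitz constant $1$, and vanishes at the integers and on $[-3,0]$. If $\Omega h^2\le1$, the variance of $\alpha_{0N}(Y)$ is therefore at most $2N$. The squares of its coefficients sum to more than $4N$. Hence $0<\tau_n=\lambda_{n+1}\le1$.

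Let $T$ be a design of $n$ points. We may suppose $\operatorname{tr}_\mu C_T\le N$. Consider the functions

$$f=\sum_{p\ \rm heavy}c_p\varphi_p+\sum_{i=1}^N\xi_i\varphi_{i-1/2},\qquad \|f\|^2\le|c|^2/\Omega+|\xi|^2 .$$

The values at the atoms, together with $\xi$, determine $c$. In fact $|c|\le C_N(\|f\|_{L_2(\mu)}+|\xi|)$, uniformly for small $h$. If $f$ vanishes on $T$, then $\|f\|^2_{L_2(\mu)}\le N\|f\|^2$. For large $\Omega$ it follows that such an $f$ satisfies

$$|c|\le C_N'|\xi|,\qquad\|f\|^2\le2|\xi|^2 .$$

Thus interpolation on $T$ from the span $S$ of the heavy $\varphi_p$ is uniquely solvable. For each $i$ there is an $f_i$ vanishing on $T$ whose vector $\xi$ is the $i$-th unit vector, and

$$\operatorname{tr}_\mu C_T\ge\tfrac12\sum_{i=1}^N\|f_i\|^2_{L_2(\mu)} . \tag{7.1}$$

The $f_i$ have Lipschitz constants bounded in terms of $N$ alone.

We claim that each $j\in\{1,\dots,N-1\}$ has at least one of the following types:

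- (L) $f_i(j)=O_N(h)$ for all $i>j$;
- (R) $f_i(j)=O_N(h)$ for all $i\le j$.

This is clear if $T$ meets $[j-h,j+h]$. Otherwise, the restrictions of $S$ to the left and right of that interval have dimensions $j+1$ and $N-j+1$. By unique solvability, one of the two sides contains exactly as many points of $T$ as its dimension. If it is the left side, then each $f_i$ with $i>j$ agrees there with a member of $S$, and so vanishes there. This gives (L). The right side gives (R) in the same way.

Assign one valid type to each such $j$. Give $0$ the type L and $N$ the type R. Suppose $j<i\le k$, with $j$ of type L and $k$ of type R. Then $|\alpha_{jk}(f_i)|=\frac12+O_N(h)$. The endpoint terms in $\alpha_{jk}(f_i)$ are either $O_N(h)$ or values at atoms. For small $h$, the Cauchy–Schwarz inequality gives

$$\|f_i\|^2_{L_2(\mu)}\ge\frac1{30(k-j)} .$$

Divide $0,1,\dots,N$ into blocks, each consisting of a run of $p\ge1$ indices of type L followed by a run of $q\ge1$ indices of type R. For each $i$ such that $i-1$ and $i$ lie in the same block, take the closest admissible $j$ and $k$. The differences $k-j$ run through $1,\dots,p$ and $2,\dots,q$. Their reciprocals sum to at least $\log(p+q)$.

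The block lengths are at least $2$ and sum to $n$, so their logarithms sum to at least $\log n$. By (7.1), $\operatorname{tr}_\mu C_T\ge\frac1{60}\log n$. ∎
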